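# Volume scaling of the SMD algorithm in lattice QCD

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The stochastic molecular dynamics (SMD) algorithm [1,2] can be run with or without accept-reject step. Lüscher [3] proved that, for small step sizes $\epsilon$, both versions converge on any fixed lattice. On very large lattices [4] one also needs to know how the run length grows with the number $V$ of lattice points. With an integrator of order $p$, the accept-reject step is expected to force $\epsilon\propto V^{-1/(2p)}$, which for the leapfrog integrator gives the familiar cost $V^{5/4}$ [5].

This note proves the law for the SMD algorithm at every value of the gauge coupling. With accept-reject step and optimally chosen parameters, the number of update cycles needed to decorrelate the gauge field is bounded above and below by multiples of $V^{1/(2p)}$. Without the step, any given accuracy is reached in a number of cycles independent of $V$.

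The proof covers the pure gauge theory and QCD with a uniformly bounded inverse Dirac operator. The integrator must be a reversible splitting scheme of order exactly $p$, and $\epsilon$ must lie below a volume-independent constant. Decorrelation and accuracy are measured by the relative entropy per lattice point, which is weaker than total variation. No mass gap or uniqueness of the phase is assumed.

For algorithms of this type, the exponent has been derived in free field theory [6] and for product measures [7]. Other upper bounds rely on isoperimetry or convexity [8], while the known lower bounds concern specially chosen distributions [9]. Without accept-reject step, volume-uniform or nearly uniform error bounds have been obtained under convexity or logarithmic Sobolev inequalities [10,11]. For the overdamped Langevin algorithm, the time-averaged Fisher information can be bounded without such hypotheses [12].

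The lower bound proved here uses a forward-backward martingale decomposition, an idea due to Lyons and Zheng [13]. The upper bound builds on the free-energy method of Holley and of Fritz, Funaki and Lebowitz [14], and on the mechanism of hypocoercivity [15].

## 2. SMD algorithm

### 2.1 Action

The lattice is periodic with $V=L^4$ points, the gauge group is SU($N$) and links are labelled by $e$. The Hamilton function is

$$H=\tfrac12(\pi,\pi)+S_{\rm G}(U)+(D^{-1}\phi,D^{-1}\phi).\tag{2.1}$$

The gauge action $S_{\rm G}$ and the Dirac operator $D$ are translation invariant, of finite range and smooth in the link variables. The norm of $D^{-1}$ is assumed to be bounded independently of $U$ and $L$, which a twisted mass ensures [3]. The pure gauge theory is obtained by omitting $\phi$.

Put $\chi=D^{-1}\phi$. Let the real vector $z$ consist of the components $\pi^a(e)$ and of the real and imaginary parts of $\sqrt2\,\chi$. In the variables $s=(U,z)$, the equilibrium distribution $\hat\mu\propto{\rm e}^{-H}{\rm d}\pi\,{\rm d}U\,{\rm d}\phi$ is the product of the standard Gaussian distribution of $z$ and

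$$\mu({\rm d}U)\propto{\rm e}^{-S(U)}{\rm d}U,\qquad S=S_{\rm G}-\ln\det D^\dagger D.\tag{2.2}$$

### 2.2 Update cycle

The rotation of the momenta and pseudo-fermions takes the state $s_k=(U_k,z_k)$ to $s_k'=(U_k,z_k')$, where

$$z_k'=c_1z_k+c_2\upsilon_k,\qquad c_1={\rm e}^{-\gamma\epsilon},\qquad c_2=(1-c_1^2)^{1/2},\tag{2.3}$$

and $\upsilon_k$ is an independent standard Gaussian vector. Throughout, $\gamma>0$ and $0<\epsilon\le1$.

The integrator $I_\epsilon$ is a fixed sequence of $m$ link updates $U\to{\rm e}^{t\pi}U$ and momentum updates $\pi\to\pi-tF$ at constant $\phi$. Each $t$ is a fixed multiple of $\epsilon$, and $F$ is the gauge force, the quark force or their sum. These steps preserve the Liouville measure ${\rm d}\pi\,{\rm d}U\,{\rm d}\phi$. The integrator is required to be reversible, i.e. $\Theta I_\epsilon$ is an involution, where $\Theta$ reverses the sign of $\pi$. The energy deficit $\Delta H=H\circ I_\epsilon-H$ then satisfies

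$$\Delta H\circ\Theta I_\epsilon=-\Delta H.\tag{2.4}$$

The *inexact* algorithm sets $s_{k+1}=I_\epsilon s_k'$. The *exact* algorithm does so with probability $P(s_k')$, where $P=\min\{1,{\rm e}^{-\Delta H}\}$, and otherwise sets $s_{k+1}=\Theta s_k'$. It preserves $\hat\mu$.

### 2.3 Order of the integrator

**Assumption 2.1:** *The integrator agrees with the Hamiltonian flow up to terms of order $\epsilon^{p+1}$, where $p\ge2$. At $\phi=0$ and on large lattices, the coefficient of $\epsilon^{p+1}$ in $\Delta H$ does not vanish identically.*

This is assumed from now on. To check the second condition, let the updates with the gauge force have sizes $\beta_j\epsilon$ and be preceded by link updates of total size $t_j\epsilon$. The terms of highest degree in $\pi$ in the said coefficient are those linear in $S_{\rm G}$, namely

$$\frac1{p!}\Big\{\frac1{p+1}-\sum_j\beta_jt_j^p\Big\}\,\partial_t^{p+1}S_{\rm G}({\rm e}^{t\pi}U)\Big|_{t=0}.\tag{2.5}$$

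Bounded polynomials are constant, so the derivative vanishes identically only if $S_{\rm G}$ is constant. For any other action it suffices that the curly bracket is non-zero. For the two leapfrog integrators it equals $-1/6$ and $1/12$.

### 2.4 Statement of the results

The letters $C,c,\kappa$ denote positive constants that may change from line to line. They may depend on the action and the integrator, but never on $L$, $\epsilon$ or the simulation time.

**Theorem 2.2:** *There exists $\epsilon_0>0$, independent of $L$, with the following property. Let $O$ be a smooth function of a fixed finite set of link variables, and start the exact algorithm from $\hat\mu$. Then*

$$\mathbb E\,|O(U_n)-O(U_0)|^2\le C\,(n^{2p}/V)^{1/(p+1)}\tag{2.6}$$

*for all $n$, all $\epsilon\le\epsilon_0$ and all $\gamma$. The constant depends on $O$ but not on $\gamma$.*

The gauge field thus hardly moves as long as $n\ll V^{1/(2p)}$.

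The relative entropy of two probability measures is ${\rm Ent}(\rho|\mu)=\int\ln({\rm d}\rho/{\rm d}\mu)\,{\rm d}\rho$. It satisfies

$${\rm Ent}(\rho|\mu)\ge\int f\,{\rm d}\rho-\ln\int{\rm e}^f{\rm d}\mu,\tag{2.7}$$

with equality if $\rho\propto{\rm e}^f\mu$.

**Theorem 2.3:** *Let $U_0$ have a smooth positive density $\rho_0$ such that all first link derivatives of $\ln\rho_0$ are bounded by $K$, and let $z_0$ be an independent standard Gaussian vector. For any $\gamma,K,\delta>0$ there exist $\epsilon_\delta>0$ and $t_\delta\ge1$, independent of $L$, such that the distribution $\nu_n$ of $s_n$ in the inexact algorithm satisfies*

$${\rm Ent}(\nu_n|\hat\mu)\le\delta V\quad\text{for all}\quad\epsilon\le\epsilon_\delta,\quad n\epsilon\ge t_\delta.\tag{2.8}$$

To compare the two algorithms on the same task, start them from $\hat\mu$ and record the initial field with finite resolution. The record is a gauge field $W$, drawn independently of the other random numbers with conditional density proportional to

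$$\exp\Big\{-\lambda\sum_e\|W(e)-U_0(e)\|^2\Big\},\tag{2.9}$$

where $\|\cdot\|$ is the Frobenius norm. Let $\rho_n^W$ be the distribution of $U_n$ given $W$, and define

$$\mathcal M_n=V^{-1}\,\mathbb E\,{\rm Ent}(\rho_n^W|\mu).\tag{2.10}$$

For the exact algorithm, $\mathcal M_n$ is the mutual information of $W$ and $U_n$ per lattice point. For the inexact one it includes the systematic error as well. The decorrelation time $\tau_\delta(\epsilon,\gamma)$ is the least $n$ such that $\mathcal M_k\le\delta$ for all $k\ge n$.

**Theorem 2.4:** *Fix a sufficiently large $\lambda$ and any $\delta\in(0,1)$. Let $\tau$ be the infimum of $\tau_\delta(\epsilon,\gamma)$ over $\epsilon\le\epsilon_0$ and $\gamma>0$. For all large $L$,*

$$cV^{1/(2p)}\le\tau\le CV^{1/(2p)}\qquad\text{(exact algorithm)},\tag{2.11}$$

$$\tau\le C\qquad\text{(inexact algorithm)},\tag{2.12}$$

*where the constants may depend on $\lambda$ and $\delta$.*

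## 3. Locality

### 3.1 Preliminaries

Let $T^a$ be the orthonormal generators of the Lie algebra. For $\ell=(e,a)$, the link derivative $\partial_\ell$ is taken along $U(e)\to U(e){\rm e}^{tT^a}$ at fixed $z$. The momentum derivative $\partial_{\bar\ell}$ is taken along $\pi(e)\to\pi(e)+tU(e)T^aU(e)^{-1}$. These operators and the derivatives with respect to the remaining components of $z$ are collectively denoted by $\partial_i$. Each index has a position on the lattice.

The norm $(\mathbb E|X|^r)^{1/r}$ of a random variable is written as $\|X\|_r$. A family of random states is called *tempered* if, for every finite $r$, the norms $\|z_i\|_r$ are bounded uniformly in $i$, $L$ and any other labels of the family. Nothing is required of $U$.

A kernel $K_{i_1\ldots i_l}(s,\epsilon)$ with $l\ge1$, smooth in $s$ and $\epsilon\in[0,1]$, is called *local* if

$$\big\|\partial_\epsilon^k\partial_{i_{l+1}}\cdots\partial_{i_j}K_{i_1\ldots i_l}\big\|_r\le C{\rm e}^{-\kappa\,{\rm diam}\{i_1,\ldots,i_j\}}\tag{3.1}$$

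on every tempered family. The constants may depend on $j,k,r$ and on the moment bounds of the family. For kernels that depend on $U$ only, the bound holds pointwise.

By the Hölder and triangle inequalities, locality is preserved under differentiation, under products of kernels with a common index, and under sums over some but not all indices. By Taylor's formula, a local kernel that vanishes to order $k$ at $\epsilon=0$ is $\epsilon^k$ times a local kernel. Such kernels are denoted by ${\rm O}_{\rm loc}(\epsilon^k)$.

Expanding $(D^\dagger D)^{-1}$ in powers of $1-cD^\dagger D$ gives a geometrically convergent series whose $k$'th term has range O($k$). The kernel of $D^{-1}$ thus decays exponentially. Since $\partial_\ell D^{-1}=-D^{-1}(\partial_\ell D)D^{-1}$, it is local. So are $\partial_\ell S$, $\partial_iH$ and the forces.

### 3.2 Properties of the integrator

Let $A$ be the Hamiltonian vector field, and define the Jacobian matrix $J$ of the inverse integrator through

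$$\partial_i(f\circ I_\epsilon^{-1})=\sum_jJ_{ij}\,(\partial_jf)\circ I_\epsilon^{-1}.\tag{3.2}$$

**Lemma 3.1:** *Composition with $I_\epsilon^{\pm1}$ preserves locality, and*

$$J_{ij}=\delta_{ij}+{\rm O}_{\rm loc}(\epsilon),\quad J_{\ell\ell'}=\delta_{\ell\ell'}+{\rm O}_{\rm loc}(\epsilon^2),\quad J_{\bar\ell\ell'}=-\epsilon\delta_{\ell\ell'}+{\rm O}_{\rm loc}(\epsilon^2).\tag{3.3}$$

*Moreover, there is a vector field $v_\epsilon=\sum_iv_{\epsilon,i}\partial_i$ with local components, divergence-free with respect to the Liouville measure, such that*

$$\partial_\epsilon(H\circ I_\epsilon)=\epsilon^p(v_\epsilon H)\circ I_\epsilon.\tag{3.4}$$

*Proof:* Suppose the $z$-components, the Jacobian matrix and the $\epsilon$-derivative of a map of phase space are local. The map then preserves temperedness, and by the chain rule composition with it preserves locality.

This applies to the momentum updates and to the map $(U,z)\to({\rm e}^{t\pi}U,z)$, which acts link by link. Hence $D({\rm e}^{t\pi}U)^{-1}D(U)\chi$ is local, and the remark applies to the link updates too. The first statement and the locality of $J$ follow.

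The orders in (3.3) are obtained by differentiating the expansion $\{1-\epsilon\pi+{\rm O}(\epsilon^2)\}U$ of the gauge field in $I_\epsilon^{-1}s$.

Finally, $\partial_\epsilon(f\circ I_\epsilon)=(B_\epsilon f)\circ I_\epsilon$ defines a local, divergence-free vector field $B_\epsilon$. Assumption 2.1 implies $B_\epsilon=A+\epsilon^pv_\epsilon$, and $AH=0$. □

Integration of (3.4) shows that

$$\Delta H=\epsilon^{p+1}h,\qquad h=\sum_ih_i,\tag{3.5}$$

where $h_i$ is local. In particular, $\partial_ih$ is local and $\mathbb E|h|\le CV$ on tempered states.

## 4. Exact algorithm: Freezing

In this section the process is stationary and no constant depends on $\gamma$. A rejection reverses all momenta, so persistent motion requires $|\Delta H|$ to be small. The first lemma makes this quantitative, and the second shows that small values of $|\Delta H|$ are rare.

### 4.1 Bound on the displacement

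**Lemma 4.1:** *For any bounded real function $O(U)$, and with $G=O\circ I_\epsilon-O$,*

$$\mathbb E\,|O(U_n)-O(U_0)|^2\le5n\int G^2\min\{n,|\Delta H|^{-1}\}\,{\rm d}\hat\mu.\tag{4.1}$$

*Proof:* Let $y_k=1$ if the $k$'th proposal is accepted and $y_k=0$ otherwise. The increment of $O$ in this cycle is $X_k=y_kG(s_k')$.

Put $\bar s_k=\Theta s_{k+1}$. This state equals $\Theta I_\epsilon s_k'$ if $y_k=1$ and $s_k'$ if $y_k=0$. Since $\Theta I_\epsilon$ preserves the measure $P\hat\mu$, the pairs $(\bar s_k,y_k)$ and $(s_k',y_k)$ have the same distribution. Now define

$$f(s,y)=G(s)\,\mathbf 1\{\Delta H(s)>1/n\}\,\frac{y-P(s)}{1-P(s)},\tag{4.2}$$

with $f=0$ where the indicator vanishes. Then

$$f(s_k',y_k)-f(\bar s_k,y_k)=X_k\,\mathbf 1\{|\Delta H(s_k')|>1/n\}.\tag{4.3}$$

If $y_k=0$, both sides vanish. If $y_k=1$, the identity holds because $G$ and $\Delta H$ both change sign under $\Theta I_\epsilon$.

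The first term on the left has mean zero given the history up to $s_k'$. The second has mean zero given $s_{k+1}$ and hence, by the Markov property, given the whole history from $s_{k+1}$ on. Each of the two sequences is therefore orthogonal in $L^2$. Their terms have mean square

$$\int_{\Delta H>1/n}\frac{G^2}{{\rm e}^{\Delta H}-1}\,{\rm d}\hat\mu\le\int_{\Delta H>1/n}\frac{G^2}{\Delta H}\,{\rm d}\hat\mu.\tag{4.4}$$

Applying the triangle inequality to the increments not covered by (4.3), one obtains

$$\Big\|\sum_{k<n}X_k\Big\|_2\le2\Big\{n\int_{\Delta H>1/n}\frac{G^2}{\Delta H}\,{\rm d}\hat\mu\Big\}^{1/2}+n\Big\{\int_{|\Delta H|\le1/n}G^2\,{\rm d}\hat\mu\Big\}^{1/2}.\tag{4.5}$$

The Cauchy–Schwarz inequality now gives (4.1). □

### 4.2 Distribution of the energy deficit

Let $\langle\cdot\rangle$ be the Gaussian average over $z$ at fixed $U$, and $\nabla$ the gradient with respect to $z$. The bounds (3.1) hold for this average uniformly in $U$.

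**Lemma 4.2:** *There exist $\epsilon_0$ and $L_0$ such that, for $\epsilon\le\epsilon_0$ and $L\ge L_0$,*

$$\langle|\nabla h|^2\rangle\ge cV\tag{4.6}$$

*outside a set of gauge fields of $\mu$-measure at most ${\rm e}^{-cV}$.*

*Proof:* The value $h^{(0)}$ of $h$ at $\epsilon=0$ is a linear combination of terms obtained by applying $p+1$ generators of elementary steps to $H$. It is thus a polynomial in $z$ of bounded degree. By (2.4) it is odd in $\pi$.

Assumption 2.1 therefore provides a direction and a colour index such that $F_x=\partial h^{(0)}/\partial\pi^a(e)$, with $e$ the link at $x$ in that direction, does not vanish identically at $\chi=0$. For large $L$, its restriction $F_x^0$ to $\chi=0$ is a translate of a fixed function of the fields near $x$. Hence $\langle(F_x^0)^2\rangle\ge c$ if the link variables near $x$ lie in a certain non-empty open set. Call such points $x$ good.

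Let $F_x^R$ be obtained from $F_x$ by setting $\chi$ to zero at distances larger than $R\ge1$ from $x$. Locality implies

$$\langle(F_x-F_x^R)^2\rangle\le C{\rm e}^{-\kappa R}.$$

At fixed $\pi$, the function $F_x^R$ is a polynomial of bounded degree in O($R^4$) Gaussian variables. Its Hermite expansion has at most $CR^\alpha$ terms for some fixed $\alpha$. Evaluating the expansion at $\chi=0$ and using the Cauchy–Schwarz inequality gives

$$\langle(F_x^0)^2\rangle\le CR^\alpha\big\{\langle F_x^2\rangle+{\rm e}^{-\kappa R}\big\}.\tag{4.7}$$

Taking $R$ large but fixed shows that $\langle F_x^2\rangle\ge c$ at all good points. Since $\partial_ih=\partial_ih^{(0)}+{\rm O}_{\rm loc}(\epsilon)$, each good point contributes at least a positive constant to $\langle|\nabla h|^2\rangle$ if $\epsilon_0$ is small.

Now select $cV$ points with disjoint neighbourhoods. As $\partial_\ell S$ is bounded, each of them is good with conditional probability at least $c$, whatever the link variables outside its neighbourhood are. The number of good points thus dominates a binomial variable with mean proportional to $V$, and the binomial tail bound completes the proof. □

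**Lemma 4.3:** *Let $w\ge0$ be a component of a local kernel. For $\epsilon\le\epsilon_0$, $L\ge L_0$ and all $u>0$,*

$$\int w\,\mathbf 1\{|h|\le u\}\,{\rm d}\hat\mu\le C(1+u)V^{-1/2}.\tag{4.8}$$

*Proof:* Put $Q=|\nabla h|^2$ and $\mathcal Lh=\nabla^2h-z\cdot\nabla h$, where $\nabla^2$ is the Laplacian. The Gaussian Poincaré inequality, integration by parts and locality yield

$$\langle(Q-\langle Q\rangle)^2\rangle\le\langle|\nabla Q|^2\rangle\le CV,\qquad\langle(\mathcal Lh)^2\rangle=\langle Q\rangle+\sum_{i,j}\langle(\nabla_i\nabla_jh)^2\rangle\le CV.\tag{4.9}$$

Let $\tilde h=\max\{-u,\min\{h,u\}\}$. Another integration by parts gives

$$\langle wQ\,\mathbf 1\{|h|\le u\}\rangle=\langle w\,\nabla\tilde h\cdot\nabla h\rangle=-\langle\tilde h\,(w\mathcal Lh+\nabla w\cdot\nabla h)\rangle\le CuV^{1/2}.\tag{4.10}$$

By (4.9), replacing $Q$ by $\langle Q\rangle$ on the left changes the expression by at most $CV^{1/2}$. Where (4.6) holds, one may then divide by $\langle Q\rangle$. The other gauge fields contribute at most $C{\rm e}^{-cV}$ to (4.8). □

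### 4.3 Proof of Theorem 2.2

Since $O$ is bounded, it suffices to consider real $O$, $L\ge L_0$ and $n^{2p}\le V$. The weight $w=G^2/\epsilon^2$ is local. Put

$$\sigma=\epsilon^{p+1}V^{1/2},\qquad\alpha=2/(p+1)<1.$$

Lemma 4.3 and the trivial bound $\int w\,{\rm d}\hat\mu\le C$ imply, for all $t>0$,

$$\int w\,\mathbf 1\{|\Delta H|\le1/t\}\,{\rm d}\hat\mu\le C\min\{1,(t\sigma)^{-1}\}+CV^{-1/2}\le C(t\sigma)^{-\alpha}+CV^{-1/2}.\tag{4.11}$$

Integration over $0<t<n$ and Lemma 4.1 lead to

$$\mathbb E\,|O(U_n)-O(U_0)|^2\le Cn^2\epsilon^2\big\{(n\sigma)^{-\alpha}+V^{-1/2}\big\}.\tag{4.12}$$

The step size cancels in the first term, which equals $C(n^{2p}/V)^{1/(p+1)}$. The second is at most $C(n^4/V)^{1/2}$ and obeys the same bound because $p\ge2$. □

## 5. Inexact algorithm: Entropy

The hypotheses of Theorem 2.3 are in force in this section and the appendices. Constants may now depend on $\gamma$ and $K$. The states $s_k$ and $s_k'$ are tempered, uniformly in $k$ and $\epsilon$ (appendix A).

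### 5.1 Strategy

The rotations lower the relative entropy, whereas the integrator raises it only slowly. Most of the time, the density of the state relative to $\hat\mu$ must therefore depend weakly on $z$. The molecular dynamics transfers this property to the dependence on $U$, and a block argument then shows that the entropy per lattice point is small.

### 5.2 Entropy balance

Let $f_k$ and $f_k'$ be the densities of $s_k$ and $s_k'$ relative to $\hat\mu$. With $\zeta$ a standard Gaussian vector,

$$f_k'(U,z)=\mathbb E_\zeta f_k(U,c_1z+c_2\zeta),\qquad f_{k+1}\circ I_\epsilon=f_k'\,{\rm e}^{\Delta H}.\tag{5.1}$$

On a fixed lattice, $I_\epsilon^{\pm1}$ and their derivatives grow at most polynomially in $z$. By induction, $f_k{\rm e}^{-H}$ and $f_k'{\rm e}^{-H}$ are positive Schwartz functions, which justifies the differentiations and partial integrations below.

Let $b_k$ be the vector of link derivatives of $\ln f_k'$ at the point $s_k'$, and $a_k$ the vector of its $z$-derivatives. Put $\mathcal E_k={\rm Ent}(\nu_k|\hat\mu)$ and let $d_k\ge0$ be the amount by which the $k$'th rotation lowers this entropy.

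**Lemma 5.1:** *For all $k$, $i$ and finite $r$,*

$$\mathcal E_{k+1}\le\mathcal E_k-d_k+CV\epsilon^{p+1},\tag{5.2}$$

$$\mathbb E|a_k|^2\le Cd_k/\epsilon,\qquad\|a_{k,i}\|_r\le C_r\epsilon^{-1/2}.\tag{5.3}$$

*Proof:* By (5.1), the integrator changes the entropy by $\mathbb E\,\Delta H(s_k')$. The bound (5.2) thus follows from (3.5).

Let $\zeta_k=c_2z_k-c_1\upsilon_k$. The map $(z_k,\upsilon_k)\to(z_k',\zeta_k)$ is orthogonal and $z_k=c_1z_k'+c_2\zeta_k$. Given $s_k'$, the vector $\zeta_k$ therefore has density $f_k(s_k)/f_k'(s_k')$ relative to the standard Gaussian. The mean relative entropy of this conditional distribution is $d_k$.

Partial integration in (5.1) gives

$$a_k=(c_1/c_2)\,\mathbb E[\zeta_k|s_k'].$$

Since $\zeta_k$ has bounded moments and $c_2^2\ge c\epsilon$, the second bound in (5.3) follows. The first holds because, by (2.7) with linear $f$, the squared mean of a distribution is at most twice its entropy relative to the standard Gaussian. □

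### 5.3 From the momenta to the gauge field

Let $\mathbb E_k$ be the conditional expectation given $s_k',s_{k+1}',\ldots$. Differentiation of (5.1) and the Markov property yield

$$\begin{pmatrix}b_{k+1}\\a_{k+1}/c_1\end{pmatrix}=\mathbb E_{k+1}\Big[J(s_{k+1})\Big\{\begin{pmatrix}b_k\\a_k\end{pmatrix}+\partial\Delta H(s_k')\Big\}\Big].\tag{5.4}$$

The components of $b_0$ are bounded and $a_0=0$. All these vectors thus have finite moments. For a random vector $X$, define

$$[X]_q=V^{-1}\sum_i\|X_i\|_q.$$

If $Y$ is a local matrix evaluated on tempered states, Hölder's inequality gives $[YX]_q\le C[X]_{q'}$ for $q<q'$.

A crude bound that is uniform in time is needed first. It is proved in appendix B.

**Lemma 5.2:** *If $\epsilon$ is below a constant independent of $L$, then $[b_k]_2\le C\epsilon^{-3/2}$ for all $k$.*

**Lemma 5.3:** *Let $\bar n=\lceil1/\epsilon\rceil$, $n\ge\bar n$ and $1\le q<q'\le2$. Then*

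$$[b_n]_q\le C\Big\{[a_n]_2+[a_{n-\bar n}]_2+\epsilon\sum_{k=n-\bar n}^{n-1}\eta_k\Big\},\qquad\eta_k=[a_k]_2+\epsilon[b_k]_{q'}+\epsilon^p.\tag{5.5}$$

*Proof:* For $k\le n$, put $\hat b_{k,\ell}=\mathbb E_nb_{k,\ell}$ and $\hat a_{k,\ell}=\mathbb E_na_{k,\bar\ell}$. Apply $\mathbb E_n$ to (5.4) and use (3.3), (3.5) and $1-c_1\le\gamma\epsilon$. For $k<n$ this gives

$$[\hat b_{k+1}-\hat b_k]_q\le C\epsilon\eta_k,\qquad[\hat a_{k+1}-\hat a_k+c_1\epsilon\hat b_k]_q\le C\epsilon\eta_k.\tag{5.6}$$

When the vectors in the second bracket are summed over $n-\bar n\le k<n$, the terms $\hat a_k$ telescope. The first bound allows each $\hat b_k$ to be replaced by $\hat b_n=b_n$, with total error at most $C\epsilon\sum_k\eta_k$. Since ${\rm e}^{-\gamma}\le c_1\epsilon\bar n\le2$, the lemma follows. □

### 5.4 Bound on the entropy of the gauge field

**Lemma 5.4:** *For any integer $R\ge1$ and any distribution $\rho$ of the gauge field with smooth positive density,*

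$${\rm Ent}(\rho|\mu)\le\frac{CV}R+C_R\sum_\ell\int\Big|\partial_\ell\ln\frac{{\rm d}\rho}{{\rm d}\mu}\Big|\,{\rm d}\rho,\tag{5.7}$$

*where only $C_R$ depends on $R$.*

*Proof:* Divide the lattice into blocks with sides between $R$ and $2R$, or take a single block if $L<R$. Assign each link to the block of its starting point. Let $\rho_j$ and $\mu_j$ be the conditional distributions of the links in block $j$, given all other links.

The second derivatives of $S$ decay exponentially. A change of the exterior links therefore changes $\mu_j$ by a factor between ${\rm e}^{-CR^3}$ and ${\rm e}^{CR^3}$. The distribution of block $j$ under $\mu$, given only the preceding blocks, is a mixture of such measures and thus also agrees with $\mu_j$ within these factors. The chain rule and the convexity of the relative entropy now give

$${\rm Ent}(\rho|\mu)\le CV/R+\sum_j\int{\rm Ent}(\rho_j|\mu_j)\,{\rm d}\rho.\tag{5.8}$$

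The links of a block range over a compact connected manifold of some dimension $d$. Put $r=d/(d-1)$. The Sobolev–Poincaré inequality [16] bounds the $L^r$ norm of a function, minus its mean, by a constant times the $L^1$ norm of its gradient. It holds for $\mu_j$ with a constant $C_R$, because the density of $\mu_j$ lies between ${\rm e}^{-CR^4}$ and ${\rm e}^{CR^4}$. With $g={\rm d}\rho_j/{\rm d}\mu_j$, Jensen's inequality then implies

$${\rm Ent}(\rho_j|\mu_j)\le d\ln\|g\|_{L^r(\mu_j)}\le d\,\|g-1\|_{L^r(\mu_j)}\le C_R\sum_{\ell\in\text{block }j}\int|\partial_\ell\ln g|\,{\rm d}\rho_j.\tag{5.9}$$

Inside the block, $\partial_\ell\ln g=\partial_\ell\ln({\rm d}\rho/{\rm d}\mu)$, and (5.7) follows. □

### 5.5 Proof of Theorem 2.3

If $\rho$ is the distribution of $U_n$, the derivative in (5.7) equals $\mathbb E[b_{n,\ell}|U_n]$. By Gross' inequality [17], entropy relative to the standard Gaussian is at most half the mean squared gradient of the logarithm of the relative density. The conditional distribution of $z_n'$ thus contributes at most $\frac12\mathbb E|a_n|^2$ to the entropy $\mathcal E_n-d_n$ of $s_n'$. Together with (5.3), this shows that

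$$\mathcal E_n/V\le C/R+C_R[b_n]_1+Cd_n/(\epsilon V).\tag{5.10}$$

The hypothesis on $\rho_0$ implies $\mathcal E_0\le C_*V$ for some $C_*\ge1$. One may assume $\delta\le1$. Let $T\ge4$ be an integer, put $M=T\bar n$ and suppose that $\mathcal E_j\le C_*V$ at some time $j$. Summation of (5.2) gives

$$\frac1M\sum_{k=j}^{j+M-1}\frac{d_k}{\epsilon V}\le\frac{C_*}T+C\epsilon^p.\tag{5.11}$$

By (5.3), the average of $[a_k]_2$ over this range is at most $C(T^{-1/2}+\epsilon^{1/2})$.

Now apply Lemma 5.3 twice. With $(q,q')=(\frac32,2)$ and Lemma 5.2, the average of $[b_n]_{3/2}$ over $j+\bar n\le n<j+M$ is at most $C\epsilon^{-1/2}$. With $(q,q')=(1,\frac32)$, the average of $[b_n]_1$ over $j+2\bar n\le n<j+M$ is then at most $C(T^{-1/2}+\epsilon^{1/2})$. By (5.10) and (5.11), some $n$ in this range satisfies

$$\mathcal E_n/V\le C/R+C_R(T^{-1/2}+\epsilon^{1/2}).\tag{5.12}$$

Choose first $R$, then $T$ and finally $\epsilon_\delta$, so that the right-hand side is at most $\delta/2$. During the next $2M$ cycles, the entropy grows by at most $CVT\epsilon^p$. This is less than $\delta V/2$ if $\epsilon_\delta$ is small enough. Hence

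$$\mathcal E_k\le\delta V\quad\text{for}\quad j+M\le k\le j+2M.$$

In particular, the supposition holds again at time $j+M$. Induction from $j=0$ proves (2.8) with $t_\delta=2T$. □

## 6. The scaling law

### 6.1 Rejection rate

**Lemma 6.1:** *In equilibrium, a proposal is rejected with probability at most $C\epsilon^{p+1}V^{1/2}$.*

*Proof:* By (3.4),

$$\partial_t{\rm e}^{-H\circ I_t}=-t^p\{(v_tH){\rm e}^{-H}\}\circ I_t.$$

Since $I_t$ preserves the Liouville measure,

$$\int(1-P)\,{\rm d}\hat\mu\le\int|1-{\rm e}^{-\Delta H}|\,{\rm d}\hat\mu\le\int_0^\epsilon{\rm d}t\,t^p\int|v_tH|\,{\rm d}\hat\mu.\tag{6.1}$$

The field $v_t$ is divergence-free and local. Partial integration thus gives

$$\int(v_tH)^2\,{\rm d}\hat\mu=\int v_t(v_tH)\,{\rm d}\hat\mu\le CV,$$

and the Cauchy–Schwarz inequality completes the proof. □

### 6.2 Proof of Theorem 2.4

*Inexact algorithm.* Given $W$, the density of $U_0$ is proportional to ${\rm e}^{-S}$ times the factor (2.9). It satisfies the hypothesis of Theorem 2.3 with a constant $K$ independent of $W$ and $L$. The relative entropy does not increase when $z$ is integrated out. The choice $\gamma=1$, $\epsilon=\min\{\epsilon_0,\epsilon_\delta\}$ thus proves (2.12).

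*Exact algorithm, lower bound.* The matrices $g(e)=U_0(e)^{-1}W(e)$ are independent of each other and of the simulation. Let $k_\lambda$ be the entropy of their distribution relative to Haar measure. It tends to infinity with $\lambda$. The density of $\mu$, and hence that of $W$, is at most ${\rm e}^{CV}$. Therefore $\mathcal M_0\ge4k_\lambda-C\ge2$ if $\lambda$ is large.

The distribution of $g(e)$ is invariant under conjugation and inversion. Its mean is thus $u$ times the unit matrix, with $u$ real and $|u|\le1$. Consequently

$$\mathbb E\|W(e)-U_n(e)\|^2-\mathbb E\|W(e)-U_0(e)\|^2=u\,\mathbb E\|U_n(e)-U_0(e)\|^2.\tag{6.2}$$

Apply (2.7) to $\rho_n^W$ with $f(U)=-\lambda\sum_e\|W(e)-U(e)\|^2$. Equality holds at $n=0$. Equation (6.2) and Theorem 2.2, applied to the matrix elements of the link variables, then give

$$\mathcal M_n\ge\mathcal M_0-C\lambda\,(n^{2p}/V)^{1/(p+1)}\tag{6.3}$$

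for all $\epsilon\le\epsilon_0$ and all $\gamma$. Hence $\mathcal M_n\ge1$ for $n\le cV^{1/(2p)}$.

*Exact algorithm, upper bound.* Fix $\gamma$ and set

$$\epsilon=\alpha V^{-1/(2p)},\qquad n=\lceil t_{\delta/2}/\epsilon\rceil,\qquad\alpha\le\min\{\epsilon_0,\epsilon_{\delta/2}\}.\tag{6.4}$$

Run both algorithms from the same initial state and with the same Gaussian vectors. Denote their states at time $n$ by $s^{\rm ex}$ and $s^{\rm in}$. Let $Y=1$ if a rejection has occurred by then, and $Y=0$ otherwise. The two states coincide if $Y=0$. The exact process is stationary, so Lemma 6.1 implies

$$\mathbb P(Y=1)\le Cn\epsilon^{p+1}V^{1/2}\le Ct_{\delta/2}\alpha^p.\tag{6.5}$$

The chain rule for the mutual information MI gives

$${\rm MI}(W;s^{\rm ex})\le{\rm MI}(W;s^{\rm in})+\ln2+\mathbb P(Y=1)\,{\rm MI}(W;s^{\rm ex}\,|\,s^{\rm in},Y=1).\tag{6.6}$$

The first term is at most the mean entropy, relative to $\hat\mu$, of the distribution of $s^{\rm in}$ given $W$. By Theorem 2.3 it does not exceed $\delta V/2$.

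Given any data from the two simulations, the density of $W$ is a mixture of the normalized densities (2.9). It thus lies between ${\rm e}^{-C\lambda V}$ and ${\rm e}^{C\lambda V}$, and the conditional mutual information in (6.6) is at most $C\lambda V$. Altogether,

$$V^{-1}{\rm MI}(W;s^{\rm ex})\le\delta/2+V^{-1}\ln2+C\lambda t_{\delta/2}\alpha^p\le\delta\tag{6.7}$$

for a small fixed $\alpha$ and large $L$. Further update cycles cannot increase the mutual information with $W$. Hence $\tau\le n\le CV^{1/(2p)}$. □

### 6.3 Remarks

Theorem 2.3 also justifies master-field simulations [4] with the inexact algorithm. Let $\bar O$ be the translation average of a real observable that is bounded uniformly in $L$, and put

$$\psi_L(j)=V^{-1}\ln\int{\rm e}^{jV\bar O}\,{\rm d}\mu.$$

Suppose the convex function $\psi=\limsup_L\psi_L$ is differentiable at $j=0$, i.e. the source $j$ drives no first-order transition there. The function $f=V\max\{0,j\bar O-\psi_L(j)\}$ satisfies $\int{\rm e}^f{\rm d}\mu\le2$. Under the conditions of the theorem, (2.7) and (2.8) thus give

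$$\mathbb E\max\{0,j\bar O(U_n)-\psi_L(j)\}\le\delta+V^{-1}\ln2.\tag{6.8}$$

Using small values of $j$ of both signs, one finds that $\mathbb E|\bar O(U_n)-\psi'(0)|\to0$ as $\epsilon\to0$, $n\epsilon\to\infty$ and $L\to\infty$. No relation between the three limits is required.

The constants obtained in this note depend on the couplings and on the bound on $D^{-1}$, and their dependence on $\delta$ is very poor. They say nothing about critical slowing down. Entropy densities are also insensitive to individual global modes, such as the topological charge. Finally, the HMC algorithm with trajectories of fixed length is not covered, because the number of integration steps per accept-reject decision has been held fixed.

## Appendix A

Fix a small $\kappa'>0$ and define

$$\Phi(e)=1+\sum_x{\rm e}^{-\kappa'|x-e|}|\phi(x)|^2,\qquad w(e)=|\pi(e)|+\Phi(e).\tag{A.1}$$

The values of these functions at $s_k$ are denoted by $\Phi_k$ and $w_k$. The quark force is a quadratic form in $\phi$ with a local kernel. All forces on the link $e$ are thus bounded by $C\Phi(e)$, whatever the gauge field.

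**Lemma A.1:** *The states $s_k$ and $s_k'$ of the inexact algorithm are tempered. Moreover, there is a constant $\alpha_1>0$ such that*

$$\mathbb E\exp\Big\{\alpha_1\epsilon\sum_{k\in\mathcal K}w_k(e_k)\Big\}\le{\rm e}^{C\epsilon|\mathcal K|}\tag{A.2}$$

*for any finite set $\mathcal K$ of times and any non-random links $e_k$.*

*Proof:* Let $\pi_k^0$ be the momentum field obtained from $\pi_0$ by applying the rotations only. Then

$$|\pi_k(e)-\pi_k^0(e)|\le C\epsilon\sum_{j\le k}c_1^{k-j}\Phi_j(e).\tag{A.3}$$

The real components of $(\pi_k^0,\phi_k)$ form a vector $\psi_k$ satisfying $\psi_k=c_1\psi_{k-1}+c_2\xi$. Given the past, $\xi$ is a centred Gaussian vector whose components have bounded variances. The same is true of $\psi_0$ given $U_0$.

Consider finitely many weights $\omega_{k,i}\ge0$ and set

$$\Omega_{k,i}=\sum_{j\ge k}c_1^{j-k}\omega_{j,i},\qquad|\Omega_k|=\sum_i\Omega_{k,i},\qquad Q_k(\psi)=\sum_i\Omega_{k,i}\psi_i^2.\tag{A.4}$$

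Suppose all $|\Omega_k|$ are below a small constant. In the expansion of $Q_k(c_1\psi_{k-1}+c_2\xi)$, the cross term is conditionally Gaussian with variance at most $Cc_1^2c_2^2|\Omega_k|Q_k(\psi_{k-1})$. By Jensen's inequality, the conditional mean of $\exp\{2c_2^2Q_k(\xi)\}$ is at most $\exp\{Cc_2^2|\Omega_k|\}$. The Cauchy–Schwarz inequality and the bound $c_1^2(1+Cc_2^2|\Omega_k|)\le c_1$ then give

$$\mathbb E\big[{\rm e}^{Q_k(\psi_k)}\,\big|\,\text{past}\big]\le\exp\{c_1Q_k(\psi_{k-1})+Cc_2^2|\Omega_k|\}.\tag{A.5}$$

Since $\omega_{k-1}+c_1\Omega_k=\Omega_{k-1}$, this can be iterated back to $k=0$, where Jensen's inequality applies again. Using $c_2^2\le2(1-c_1)$, one obtains

$$\mathbb E\exp\Big\{\sum_{k,i}\omega_{k,i}\psi_{k,i}^2\Big\}\le\exp\Big\{C\sum_{k,i}\omega_{k,i}\Big\}.\tag{A.6}$$

A single non-zero weight yields uniform bounds on all moments of $\psi_{k,i}$. Temperedness follows from (A.3), the decay of $D^{-1}$ and (2.3).

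By (A.3) and $|\pi^0|\le1+|\pi^0|^2$, the exponent in (A.2) is at most $C\alpha_1\epsilon|\mathcal K|+\sum_{k,i}\omega_{k,i}\psi_{k,i}^2$, with weights satisfying

$$\sum_i\omega_{k,i}\le C\alpha_1\epsilon,\qquad\sum_{k,i}\omega_{k,i}\le C\alpha_1\epsilon|\mathcal K|.$$

Then $|\Omega_k|\le C\alpha_1$, and (A.6) applies if $\alpha_1$ is small. □

## Appendix B

Lemma 5.2 is proved by pairing each variation of a link variable with a variation of its momentum that tends to undo it. Damping a variation through the noisy directions is a device known from ref. [18].

### B.1 Damped recursion

For a constant $0<\theta\le\frac12$, to be chosen below, put

$$\mathcal T_{\ell\ell'}=J_{\ell\ell'}+(\theta/\epsilon)J_{\bar\ell\ell'}.$$

Add $\theta/\epsilon$ times the row $\bar\ell$ of (5.4) to the row $\ell$. This gives

$$b_{k+1}=\mathbb E_{k+1}[\mathcal T(s_{k+1})b_k+r_k],\qquad\|r_{k,\ell}\|_4\le C\epsilon^{-3/2}.\tag{B.1}$$

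Here $r_k$ collects the terms containing $a_k$, $a_{k+1}$ and $\partial\Delta H$, which are bounded through (5.3) and (3.5).

**Lemma B.1:** *There is a constant $C_0$, independent of $\theta$, such that the colour blocks of $\mathcal T$ have operator norms*

$$|\mathcal T(e,e')|\le t(e,e')\,{\rm e}^{C_0\theta\epsilon w(e)},\qquad t(e,e')=(1-\theta)\delta_{ee'}+C_\theta\epsilon\,{\rm e}^{-\kappa|e-e'|}.\tag{B.2}$$

*Proof:* For a unit element $X$ of the Lie algebra, consider the variation

$$\delta U(e)=U(e)X,\qquad\delta\pi(e)=(\theta/\epsilon)U(e)XU(e)^{-1},\qquad\delta\phi=(\delta D)D^{-1}\phi,\tag{B.3}$$

and follow it through the steps of $I_\epsilon^{-1}$. The final value of $u=U^{-1}\delta U$ on the link $e'$ is $\mathcal T(e,e')^tX$. The fields $\phi$ and $\delta\phi$ remain constant.

A link update of size $t$ adds

$$\int_0^t{\rm d}t'\,U_{t'}^{-1}\delta\pi\,U_{t'},\qquad U_{t'}={\rm e}^{t'\pi}U,\tag{B.4}$$

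to $u$. On each link, the norm of this term is at most $|t||\delta\pi|$. A momentum update changes $\delta\pi(e')$ by at most

$$C\epsilon\sum_{e''}M(e',e'')\{|u(e'')|+\delta_{e''e}\},\qquad M(e',e'')=\Phi(e'){\rm e}^{-\kappa_1|e'-e''|}.\tag{B.5}$$

The Kronecker symbol accounts for $\delta\phi$, and $\kappa_1>0$ is independent of the small constant $\kappa'$.

The sizes of the link updates add up to $-\epsilon$, and $U(e)$ moves by at most $C\epsilon w(e)$ during the integration. The initial value of $\delta\pi$ therefore contributes $-\theta X$ to the final $u(e)$, with an error of at most $C\theta\epsilon w(e)$. At all intermediate stages its contribution is bounded by $C$. By (B.4), (B.5) and induction over the steps, the remaining contributions to $u(e')$ are at most

$$C\sum_{j=1}^m\epsilon^{2j}M^j(e',e).$$

Choose $\kappa'\le\kappa_1/(2m)$. Since $\Phi(e')\le{\rm e}^{\kappa'|e'-e|}\Phi(e)$, it follows that $M^j(e',e)\le C\Phi(e)^j{\rm e}^{-\kappa|e'-e|}$. The inequalities

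$$\epsilon^{2j}\Phi^j\le C_\theta\epsilon\,{\rm e}^{\theta\epsilon\Phi},\qquad1-\theta+x\le(1-\theta){\rm e}^{2x}\quad(x\ge0)$$

now give (B.2). □

### B.2 Proof of Lemma 5.2

Fix $\theta$ so that $4C_0\theta\le\alpha_1$. Expand a product of $j$ consecutive matrices $\mathcal T(s_k)$ in a sum over sequences of links, and apply (B.2) and (A.2) to each sequence. This yields

$$\sum_{e'}\big\|\{\mathcal T(s_n)\cdots\mathcal T(s_{n-j+1})\}(e,e')\big\|_4\le\{(1-\theta+C\epsilon){\rm e}^{C\epsilon}\}^j\le(1-\theta/2)^j\tag{B.6}$$

if $\epsilon$ is below a constant independent of $L$.

Iteration of (B.1) expresses $b_n$ as the conditional expectation of a sum of such products, one for each $j=0,\ldots,n$, acting on the vectors $r_k$ or on $b_0$. Hölder's inequality and summation of the geometric series give $\|b_{n,\ell}\|_2\le C\epsilon^{-3/2}$. □
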